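# On the Optimal Precision of Forging Training Logs with Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A model owner can fake unlearning by showing that their training log could also have come from other data. Thudi et al. proved that an independent dataset achieves this for minibatch SGD, with an error that decays as $b^{-1/2}$ in the minibatch size $b$ and grows polynomially in the number of forged steps. We determine the best possible error. For bounded updates we prove upper and lower bounds that match, up to absolute constants, in the minibatch size, the model dimension, the size of the forging dataset, the number of steps and the failure probability. The optimal error decays as $1/b$ and is at most logarithmic in the number of steps. No smoothness, density or step-size assumption is needed. We also give an efficient attack that reaches the $1/b$ rate from only two fresh minibatches, and that improves the earlier bound under finite variance alone.

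## 1 Introduction

A natural way to audit machine unlearning is to request a training log that avoids the deleted data and to replay it. Thudi, Jia, Shumailov and Papernot [1] showed that this audit can be defeated by *forging*: the owner keeps every checkpoint and substitutes minibatches that produce nearly the same updates.

Their main result concerns two datasets drawn independently from one distribution. Suppose $M$ steps must be forged and single-example updates have total variance at most $\sigma^2$. To succeed with probability $1-\delta$, their bound requires a tolerance of order
$$\sigma\sqrt{M/(b\delta)},$$
however large the forging dataset is. The size of this tolerance matters, because a verifier can reject errors that exceed numerical noise [5].

We find the optimal tolerance. Let the model have $N$ parameters, let single-example updates lie in a ball of radius $G$, and let the adversary hold $n\ge2$ minibatches' worth of independent data. Up to absolute constants, the best guarantee valid for all distributions and update rules is
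$$\epsilon=\frac Gb\,R(b,n,N,\delta/M),$$
where
$$R(b,n,N,\delta)=\begin{cases}(\delta n)^{-1/N},&\delta n\ge 8^N,\\[4pt] \min\Big\{b,\ \sqrt{\min\{b,\,N/\log n\}}+\dfrac{\log(1/\delta)}{\log n}\Big\},&\text{otherwise.}\end{cases}\tag{1}$$

This is Theorem 2. Already for $n=2$, it lowers the sufficient minibatch size from order $\sigma^2M/(\delta\epsilon^2)$ to order $G(\sqrt N+\log(M/\delta))/\epsilon$. Theorem 3 attains this efficiently and also covers unbounded updates.

## 2 Background

### 2.1 Logs and Forging

We use the framework of [1]. An update rule $g$ is a *mean-sampler* if it sends parameters $w\in\mathbb R^N$ and a minibatch $(x_1,\dots,x_b)$ to $\frac1b\sum_t g(w,x_t)$. Minibatch SGD is the main example. We call $g$ *$G$-bounded* if, for each $w$, all values $g(w,x)$ lie in one ball of radius $G$. For SGD, $G$ can be the learning rate times a gradient bound or clipping norm.

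A *log* lists the checkpoints and minibatches of a run from a fixed initialization. A dataset $D'$ *forges* it with tolerance $\epsilon$ if, at every step, some minibatch from $D'$ maps the recorded checkpoint to within Euclidean distance $\epsilon$ of the next one.

Theorem 2 of [1] considers $\alpha$ logs of length at most $m$. It states that $n$ independent minibatches forge them with tolerance $2\epsilon$ with probability at least
$$\big((1-p)(1-p^n)\big)^{m\alpha},\qquad p=\sigma^2/(b\epsilon^2).$$
Their Theorem 3 deduces that disjoint forging datasets exist if the adversary may increase $b$ and enlarge the training set.

### 2.2 Later Work on Forging

Kong et al. [2] accelerate the random search of [1] and use it to contest membership inference. Zhang et al. [3] substitute nearest neighbors, with guarantees that depend on smoothness and on distances between data points. Baluta et al. [4] give conditions that exclude exact forgeries. Suliman et al. [5] show that existing attacks err by much more than hardware noise, and study exact forgeries with synthetic inputs. Dixit, Hui and Saab [6, 7] bound the volume of forging sets and the chance of hitting them by random sampling. To our knowledge, none of these improves the distribution-free rate of [1] for an independent dataset.

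### 2.3 Balancing and Privacy

Vector balancing approximates a point of a sum of convex hulls by a choice of one vector from each set [8, 9]. Our target is imposed by the true minibatch and need not lie in that sum. The attack in §6 combines such rounding with balancing weights from causal inference [10]. Its concentration argument is in the spirit of [11], and spectral bounds of a similar kind are known for thinning [12].

Section 5 draws on several other ideas:

- posterior resampling, as in the proof of the spread lemma in [13];
- nearly shift-invariant noise in discrepancy theory [14, 15];
- noise distributions [16, 17] and amplification by post-processing [18] from differential privacy;
- concentration by conditioning and coupling [19];
- embedding draws of bounded density in an i.i.d. sample [20];
- log-determinant potentials [21] and tangent sequences [22].

The versions we need are proved below.

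## 3 Revisiting Probabilistic Forging

**Threat Scenario.** The adversary is the model owner. They know the log and hold a dataset $D'$ of $nb$ independent points from the training distribution. At each step they may present any $b$ of these points. They may not modify a point, a checkpoint or a hyperparameter. If the distribution has no atoms, $D'$ is almost surely disjoint from the training set.

**Where Precision Is Lost.** Imagine matching the value of a handful of coins using a second jar. A few blind handfuls come close only because all handfuls are near the average. Picking coins individually does much better, until the first handful contains a rare coin that the jar lacks.

The analysis in [1] uses blind handfuls, although the attack there regroups points freely. Regrouping is essential to our gain. With a fixed number of stored minibatches and fair-coin updates, the central limit theorem forces an error of order $b^{-1/2}$. Once regrouping is used, rare coins turn out to be the worst obstruction (§5.3).

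## 4 Introducing the Forging Distance

**Defining the Distance.** Fix a checkpoint. After translating and dividing by $G$, single-example updates have a law $\mu$ on the unit ball of $\mathbb R^N$. Let the true updates $X_1,\dots,X_b$ and the *pool* $W_1,\dots,W_{nb}$ be i.i.d. from $\mu$. Put
$$\Delta=\min_{S\subseteq[nb],\ |S|=b}\Big\|\sum_{t=1}^bX_t-\sum_{j\in S}W_j\Big\|.$$
The smallest verification error for this step is $G\Delta/b$.

**Defining Schedules.** A *schedule* is a sequence of distinct minibatch indices, fixed before the data are drawn. Along a schedule, each checkpoint is independent of the minibatch applied to it. The argument in [1] uses this independence implicitly. Corollaries 2 and 3 treat logs that reuse data.

**Conventions.** We write $L=\log n$ and $\Lambda=\log(1/\delta)$, with natural logarithms. The constants $c$ and $C$, and those hidden by $\lesssim$ and $O(\cdot)$, are absolute.

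## 5 Methods for Optimal Forging

Both of our methods add noise to the true sum and then resample a minibatch given the noisy sum. The two sums are then close, and the work lies in finding the resampled points in the pool. The noise exists only in the proof.

### 5.1 Forgeability for Very Large Pools

**Lemma 1 (Large Pools).** *If $\delta\le1$ and $\delta n\ge8^N$, then $\mathbb P(\Delta>48(\delta n)^{-1/N})\le\delta$.*

*Proof.* Put $s=(\delta n)^{1/N}\ge8$ and $r=24/s$. Let $\xi$ have density $f(v)$ proportional to $n2^{-N}$ for $\|v\|\le r$, and to $e^{-N(\|v\|-r)/3}$ elsewhere. Since $e^{2/3}<2$, we have $f(v)\le nf(v')$ whenever $\|v-v'\|\le2$.

Let $T$ be exponential with mean $3/N$. In units of the volume of the unit ball, the unnormalized mass outside radius $r$ is at most $\mathbb E(r+T)^N\le(r+3)^N$. Therefore
$$\mathbb P(\|\xi\|>r)\le\frac{2^N(1+3/r)^N}{n}\le\frac{(s/2)^N}{n}\le\frac\delta2.$$

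Form $b$ groups, each containing one $X_t$ and $n$ pool points. Shuffle each group and condition on the shuffled array. The positions $i_t$ of the $X_t$ are then independent and uniform on $n+1$ values.

Let $Y=\sum_tX_t+\xi$. Given $Y$ and $i_{<t}$, the probabilities of any two values of $i_t$ differ by a factor of at most $n$. Hence each is at most $1/2$. By Hall's theorem, two distributions whose atoms are all at most $1/2$ can be coupled so that they never agree.

Coupling step by step gives sequences $(i_t)$ and $(i'_t)$ that both have the correct conditional law given $Y$ and differ at every $t$. The second sequence therefore selects only pool points. Each of the two sums differs from $Y$ by a vector with density $f$. So they are within $2r$ of each other with probability at least $1-\delta$. ∎

### 5.2 Forgeability for Smaller Pools

In this subsection $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Translating and halving changes $\Delta$ by a factor of two, so we may assume that $\mu$ is centered. Set
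$$a=n^{1/5},\qquad A=\sqrt n/8,\qquad\tau=800/L.$$
We choose $n_0$ so that $\tau\le1$ and $23+a^2\le A/2$.

Densities of points are taken with respect to $\mu$. Write $\varphi(q)=q\log q-q+1$ and
$$\mathrm{KL}(q)=\int\varphi(q)\,d\mu\ \le\ \chi^2(q)=\int(q-1)^2\,d\mu.$$
Convexity gives $\varphi(q)\ge(q-v)\log v$ for $v>0$. Thus
$$(q-v)_+\le\frac{\varphi(q)}{\log v}\quad(v>1),\qquad (v-q)_+\le\frac{\varphi(q)}{\log(1/v)}\quad(v<1).\tag{2}$$

Fix an event $B$, determined by $(X,W)$, of probability at least $\delta$. We will bound $\mathbb E[\Delta\mid B]$. *In Lemmas 2–4, $(X,W)$ has its conditional law given $B$.*

We first remove most of the effect of this conditioning. A *request* is a probability density $q$. Its *answer* is a draw $z$ from $q\,d\mu$, and the answer is *light* if $q(z)\le A$.

**Lemma 2 (Drawing from the Pool).** *On an extended probability space there are $Z_1,\dots,Z_b$ with the following properties.*

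*(a) The expected number of $t$ with $Z_t\ne X_t$ is $O(\Lambda/L)$. The density $\rho_t$ of $Z_t$ given $Z_{<t}$ satisfies $\rho_t\le a$ and $\sum_t\mathbb E\chi^2(\rho_t)\le2a\Lambda$.*

*(b) Make at most $2b$ requests, each depending on $Z$, independent auxiliary randomness and earlier answers. They can be answered with exactly the requested conditional laws so that the light answers are pool points with distinct indices, apart from $O(1+\Lambda/L)$ exceptions in expectation.*

*Proof.* Let $\rho_t^\circ$ be the density of $X_t$ given $X_{<t}$, and let $q_j$ be that of $W_j$ given $(X,W_{<j})$. The joint density is at most $1/\delta$, so the chain rule gives
$$\sum_t\mathbb E\,\mathrm{KL}(\rho_t^\circ)+\sum_j\mathbb E\,\mathrm{KL}(q_j)\le\Lambda.$$

(a) Set $Z_t=X_t$ with probability $\min\{1,(a-1)/\rho_t^\circ(X_t)\}$, and otherwise draw $Z_t$ afresh from $\mu$. By (2), the expected number of changes is at most $\Lambda/\log(a-1)$.

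Given $(X_{<t},Z_{<t})$, the density of $Z_t$ is $\min\{\rho_t^\circ,a-1\}$ plus a constant in $[0,1]$. This density is at most $a$, and its $\chi^2$ is at most
$$\int(\min\{\rho_t^\circ,a-1\}-1)^2\,d\mu\le2a\,\mathrm{KL}(\rho_t^\circ),$$
because $\varphi''\ge1/a$ on $(0,a]$ and $\varphi$ increases on $[1,\infty)$. Averaging out $X_{<t}$ preserves the density bound and cannot increase the expected $\chi^2$.

(b) Put $\gamma=n^{-1/2}$. Given $X$ and the past, maximally couple each $W_j$ with a *slot* $\widetilde W_j$ that is a draw from $\mu$ with probability $\gamma$ and is empty otherwise. The slots are i.i.d. and independent of $(X,Z)$. By (2), the expected number of nonempty slots with $\widetilde W_j\ne W_j$ is
$$\sum_j\mathbb E\int(\gamma-q_j)_+\,d\mu\le2\Lambda/L.$$
Append infinitely many further i.i.d. slots.

To answer $q$, scan unused slots in order. At a slot containing $z$, stop and return $z$ with probability $q(z)\mathbf 1\{q(z)\le A\}/A$. At an empty slot, stop with probability
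$$\frac{\gamma}{(1-\gamma)A}\int_{q>A}q\,d\mu,$$
and return a fresh draw from $q\,d\mu$ conditioned on $\{q>A\}$.

Each slot stops the scan with probability $\gamma/A=8/n$, and the answer has law $q\,d\mu$. The number of stops in the first $nb$ slots, if requests continued indefinitely, would be binomial with mean $8b$. By Chernoff's bound it is below $2b$ with probability at most $e^{-2b}$. So the appended slots supply at most $2be^{-2b}\le1$ answers in expectation. ∎

Let $\xi,\xi'$ be independent $\mathcal N(0,\tau I)$ vectors, and put
$$U_t=\xi+Z_1+\dots+Z_t,\qquad V_t=U_t+\xi'.$$
Let $p_t(\cdot\mid U_t)$ be the density of $Z_t$ given $U_t$, and let $r_t(\cdot\mid V_t)$ be its density given $V_t$.

We need these densities to be rarely large. The total information in the noisy sum can be of order $N\log b$, which is too much. The next lemma shows that the part growing with $b$ is already accounted for by bounded densities.

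**Lemma 3 (Few Points Are Conspicuous).** *Let $\eta_t=\mathbb P(p_t(Z_t\mid U_t)>23)$. Then $\sum_t\eta_t\lesssim a^3(N+\Lambda)$.*

*Proof.* Let $\Sigma$ be the covariance of $\mu$, with eigenvalues $\lambda_i\le1$. Define
$$Q_t=(I+t\Sigma)^{-1},\quad \ell_t(z)=z^\top Q_tz,\quad u_t=Q_tU_t,\quad\Phi_t=\tfrac12U_t^\top Q_tU_t,$$
and $J=\log\det(I+b\Sigma)$. For $\|z\|\le1$, Jensen's inequality gives $\ell_t(z)^{3/2}\le z^\top Q_t^{3/2}z$. Hence
$$\sum_{t=1}^b\int\ell_t^{3/2}\,d\mu\le\sum_i\sum_{t\ge1}\frac{\lambda_i}{(1+t\lambda_i)^{3/2}}\le2N.\tag{3}$$
We bound $\mathcal I=\sum_t\mathbb E\,\mathrm{KL}(p_t)$ from both sides.

*Upper bound.* The vector $U_t$ is a function of $(U_b,Z_{>t})$. By convexity and the chain rule in reverse order,
$$\mathcal I\le\mathrm{KL}\big(\mathrm{law}(Z)\,\|\,\mu^{\otimes b}\big)+I(Z;U_b).$$
The mutual information is the differential entropy of $U_b$ minus that of $\xi$. Bounding the former by the cross-entropy with $\mathcal N(0,I+b\Sigma)$ gives
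$$\mathcal I\le2a\Lambda+\tfrac12J+\mathbb E\Phi_b+\tfrac N2\log(1/\tau).\tag{4}$$

*Lower bound.* Put $h(s)=\min\{1+s+s^2/2,\,3\}$ and $\omega(s)=\min\{|s|^3,s^2\}$. Then $h\ge1/2$ and $\log h(s)\ge s-C\omega(s)$. In the identity
$$\varphi(p)=h\,\varphi(p/h)+p\log h-h+1,$$
the first term on the right is nonnegative, and it is at least $p$ when $p>23>3e^2$. Take $p=p_t(z\mid U_t)$ and $h=h(\langle u_t,z\rangle)$, and integrate. Since $\mu$ is centered,
$$\mathbb E\,\mathrm{KL}(p_t)\ge\eta_t+\mathbb E\big[\langle u_t,Z_t\rangle-\tfrac12u_t^\top\Sigma u_t\big]-C\,\mathbb E\,\omega(\langle u_t,Z_t\rangle).\tag{5}$$

*The middle term of (5).* Put $e_t=Z_t-\Sigma u_t$. Substituting $U_{t-1}=Q_{t-1}^{-1}u_t-e_t$ shows that
$$\langle u_t,Z_t\rangle-\tfrac12u_t^\top\Sigma u_t=\Phi_t-\Phi_{t-1}+\tfrac12e_t^\top Q_{t-1}e_t.$$
Let $m_t=\int z\rho_t\,d\mu$. By Cauchy–Schwarz, $\langle v,m_t\rangle^2\le\chi^2(\rho_t)\,v^\top\Sigma v$ for all $v$. Thus $m_t=\Sigma^{1/2}\beta_t$ for some $\beta_t$ with $\|\beta_t\|^2\le\chi^2(\rho_t)$.

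Given $(\xi,Z_{<t})$, the vector $e_t$ equals $Q_{t-1}^{-1}Q_tZ_t$ plus a constant. Put $K_t=Q_t^2Q_{t-1}^{-1}\preceq Q_t$. The conditional mean of $e_t^\top Q_{t-1}e_t$ is then at least
$$\int z^\top K_tz\,\rho_t\,d\mu-m_t^\top K_tm_t\ \ge\ \operatorname{tr}(K_t\Sigma)-2\chi^2(\rho_t)-\int\ell_t^2\,d\mu.$$

An eigenvalue $\lambda$ contributes $x-x^2$ to this trace, where $x=\lambda/(1+t\lambda)\le1/(t+1)$. Its contribution to $J$ at time $t$ is $-\log(1-x)\le x+x^2$. Therefore $\sum_t\operatorname{tr}(K_t\Sigma)\ge J-2N$. Using (3), $\ell_t\le1$ and $\mathbb E\Phi_0\le N/2$, the middle terms of (5) sum to at least
$$\mathbb E\Phi_b+\tfrac12J-C(N+a\Lambda).\tag{6}$$

*The last term of (5).* Put $Y_t=\xi+\sum_{s<t}(Z_s-m_s)$. Since $\rho_t\le a$ and $\omega(x+y+v)\lesssim|x|^3+|y|^3+v^2$,
$$\mathbb E\,\omega(\langle u_t,Z_t\rangle)\lesssim a\,\mathbb E\int\Big[\ell_t(z)^3+|z^\top Q_tY_t|^3+\Big(z^\top Q_t\sum_{s<t}m_s\Big)^2\Big]d\mu(z).$$

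For fixed $z$, the Gaussian part of $z^\top Q_tY_t$ has variance at most $\ell_t(z)$. Its martingale part has increments at most $2\sqrt{\ell_t(z)}$ and total conditional variance at most $at\,z^\top Q_t\Sigma Q_tz\le a\ell_t(z)$. The Burkholder–Rosenthal inequality [23] states that martingale differences $D_s$ satisfy
$$\mathbb E\Big|\sum_sD_s\Big|^3\lesssim\mathbb E\Big(\sum_s\mathbb E[D_s^2\mid\text{past}]\Big)^{3/2}+\sum_s\mathbb E|D_s|^3.$$
Hence $\mathbb E|z^\top Q_tY_t|^3\lesssim(a\ell_t(z))^{3/2}$.

Since $\Sigma^{1/2}Q_t\Sigma^{1/2}\preceq I/t$, the squared term integrates to at most $(t^{-1}\sum_{s\le t}\|\beta_s\|)^2$. By Hardy's inequality, these quantities sum to at most $4\sum_s\|\beta_s\|^2$. With (3), we obtain
$$\sum_t\mathbb E\,\omega(\langle u_t,Z_t\rangle)\lesssim a^{5/2}N+a^2\Lambda.$$

Now sum (5), insert this estimate and (6), and compare with (4). The terms $J/2$ and $\mathbb E\Phi_b$ cancel. As $\log(1/\tau)\lesssim a$, the lemma follows. ∎

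The second noise vector hides almost all of the conspicuous points.

**Lemma 4 (Amplification).** *Let $\pi_t=\mathbb P(r_t(Z_t\mid V_t)>A)$. Then $\pi_t\le2\eta_t/n$. In particular, $\sum_t\pi_t\lesssim(N+\Lambda)/L$.*

*Proof.* Let $\|y-y'\|\le2$. Under the law of $y+\xi'$, its log-likelihood ratio against $y'+\xi'$ is Gaussian, with mean at most $L/400$ and variance at most $L/200$. It exceeds $\log a=L/5$ with probability at most $1/n$. So every measurable $S$ satisfies
$$\mathbb P(y+\xi'\in S)\le a\,\mathbb P(y'+\xi'\in S)+1/n.\tag{7}$$

Let $H=\{(z,v):r_t(z\mid v)>A\}$ and $\nu=\mu\otimes\mathrm{law}(V_t)$. Then $\pi_t\ge A\nu(H)$. Let $E$ be the event $p_t(Z_t\mid U_t)>23$.

Restricted to the complement of $E$, the law of $(Z_t,U_t)$ is at most $23\,\mu\otimes\mathrm{law}(U_t)$. After adding $\xi'$, this part contributes at most $23\nu(H)$ to $\pi_t$.

Let $\widehat Z$ be a conditionally independent copy of $Z_t$ given $(\xi,Z_{<t})$, independent of $\xi'$. Then $\widehat V=U_{t-1}+\widehat Z+\xi'$ has the law of $V_t$. Apply (7) conditionally on everything except $\xi'$. The event $E$ contributes at most
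$$a\,\mathbb P((Z_t,\widehat V)\in H)+\eta_t/n\le a^2\nu(H)+\eta_t/n,$$
because the density of $Z_t$ given $\widehat V$ is at most $a$.

Thus $\pi_t\le(23+a^2)\pi_t/A+\eta_t/n\le\pi_t/2+\eta_t/n$. The last claim follows from Lemma 3 and $a^3/n\lesssim1/L$. ∎

Replacing the remaining conspicuous points arbitrarily would cost their number. We replace them so that their drift cancels, which costs only the square root of their number.

**Lemma 5 (Smaller Pools).** *For $n\ge n_0$, under the original i.i.d. law, with probability at least $1-\delta$,*
$$\Delta\lesssim1+\sqrt{\min\{b,N/L\}}+\Lambda/L.$$

*Proof.* It suffices to prove this bound for $\mathbb E[\Delta\mid B]$, uniformly over $B$ with $\mathbb P(B)\ge\delta$. The event that $\Delta$ exceeds the resulting bound then cannot have probability $\delta$ or more. So we again work conditionally on $B$.

Any list of light answers can be turned into a valid minibatch. Delete the exceptions of Lemma 2(b), then add or delete pool points until $b$ remain. Each operation changes the sum by at most one. By Lemma 2,
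$$\mathbb E\Delta\lesssim\mathbb E\Big\|\text{sum of the list}-\sum_tZ_t\Big\|+\mathbb E\,\big|\text{length of the list}-b\big|+1+\Lambda/L.\tag{8}$$

For a first list, request $\rho_1,\dots,\rho_b$. All answers are light, and their differences from the $Z_t$ are martingale differences of norm at most two. So (8) gives $\mathbb E\Delta\lesssim\sqrt b+\Lambda/L$.

For a second list, start afresh with $V_b'=V_b$. For $t=b,\dots,1$, request $Z_t'$ from $r_t(\cdot\mid V_t')$ and put $V_{t-1}'=V_t'-Z_t'$. By downward induction, $(Z_t',V_t')$ has the law of $(Z_t,V_t)$. In particular $V_0'\sim\mathcal N(0,2\tau I)$, so
$$\mathbb E\Big\|\sum_tZ_t'-\sum_tZ_t\Big\|=\mathbb E\|V_0-V_0'\|\lesssim\sqrt{N/L}.$$

The sequence $V'$ is a Markov chain, and hence is also one in increasing time. Given $V_0',\dots,V_{t-1}'$, the density of $Z_t'$ is $\bar\rho_t(\cdot\mid V_{t-1}')$, where
$$\bar\rho_t(z\mid v)=\mathbb E[\rho_t(z)\mid V_{t-1}=v]\le a.$$
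For each $t$, request a further point $Z_t''$ from $\bar\rho_t(\cdot\mid V_{t-1}')$. These answers are all light.

Put $F_t(z)=\mathbf 1\{r_t(z\mid V_{t-1}'+z)>A\}$. List every $Z_t'$ with $F_t(Z_t')=0$ and every $Z_t''$ with $F_t(Z_t'')=1$. The list contains only light answers. Its sum minus $\sum_tZ_t'$, together with its length minus $b$, forms the vector
$$\sum_t\big[F_t(Z_t'')\,(Z_t'',1)-F_t(Z_t')\,(Z_t',1)\big]\in\mathbb R^{N+1}.$$

Given $(V_{<t}',Z_{<t}'')$, the function $F_t$ is fixed and $Z_t',Z_t''$ are i.i.d. The displayed sum is therefore a martingale, with second moment at most $4\sum_t\pi_t\lesssim(N+\Lambda)/L$. Now (8) gives $\mathbb E\Delta\lesssim1+\sqrt{N/L}+\Lambda/L$. ∎

### 5.3 Limits of Forgeability

**Lemma 6 (Rare Points).** *For $b,N\ge1$, $n\ge2$ and $0<\delta\le1/32$, some $\mu$ on the unit ball satisfies $\mathbb P(\Delta>cR(b,n,N,\delta))\ge2\delta$.*

*Proof.* Choose $k\le b$ orthogonal blocks of $d$ coordinates, and a number $\pi\le1/2$. In each block, take the ball of radius $1/6$ centered at $5/6$ times the block's first basis vector. Give the uniform distribution on each ball weight $\pi/b$, and put the remaining mass at zero.

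For $s\le1/6$, call a block *exposed* if it contains exactly one nonzero $X_t$ and no pool point is within $s$ of that point. Every forgery errs by at least $s$ in an exposed block. Indeed, using no point of the block errs by at least $2/3$, and using two or more errs by at least $1/3$. By a union bound over the pool, a block is exposed with probability at least
$$\pi(1-\pi)\big(1-n\pi(6s)^d\big).$$

*The large-pool term.* Take $k=1$, $d=N$, $\pi=8\delta$ and $s=\frac1{96}\min\{1,(\delta n)^{-1/N}\}$. Then $\Delta\ge s$ with probability at least $3\delta$. This settles the first case of (1). In the second case it gives the constant lower bound $1/768$.

*The dimension term.* Take $d=\lceil\log_2n\rceil$, $k=\min\{b,\lfloor N/d\rfloor\}$, $\pi=1/2$ and $s=1/12$. Each block is exposed with probability at least $1/8$. So at least $k/16$ blocks are exposed with probability at least $1/15\ge2\delta$, and then $\Delta\ge\sqrt k/48$.

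*The confidence term.* Put $k=\min\{b,\lfloor\Lambda/(2\log(e(n+1)))\rfloor\}$. Give one unit vector mass $p=k/((n+1)b)$, and put the rest at zero. The minibatch has exactly $k$ nonzero points and the pool has none with probability
$$\binom bkp^k(1-p)^{(n+1)b-k}\ge(e(n+1))^{-k}\ge\sqrt\delta\ge2\delta.$$
On this event $\Delta=k$.

If $k=0$ in either of the last two constructions, the corresponding term of (1) is $O(1)$ and the first construction covers it. The best of the three constructions proves the lemma. ∎

### 5.4 The Optimal Forging Theorem

**Theorem 1 (One Step).** *Let $b,N\ge1$, $n\ge2$ and $0<\delta\le1/32$. Every $\mu$ on the unit ball satisfies*
$$\mathbb P\big(\Delta>CR(b,n,N,\delta)\big)\le\delta,$$
*and some such $\mu$ satisfies $\mathbb P\big(\Delta>cR(b,n,N,\delta)\big)\ge2\delta$.*

*Proof.* Lemma 6 is the lower bound, and Lemma 1 is the upper bound when $\delta n\ge8^N$. Otherwise $L<\Lambda+N\log8$, so $1\lesssim\sqrt{\min\{b,N/L\}}+\Lambda/L$. We always have $\Delta\le2b$. For $n\ge n_0$, Lemma 5 now gives the claim. For $2\le n<n_0$, use $\Delta\lesssim\sqrt{\min\{b,N\}}+\Lambda$, which follows from Theorem 3(a). That theorem is proved independently in §6. ∎

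**Theorem 2 (Optimal Probabilistic Forging).** *Let $b,N,M\ge1$, $n\ge2$, $G>0$ and $0<\delta\le1/32$. Put*
$$\epsilon^*=\frac Gb\,R(b,n,N,\delta/M).$$
*Let $D$ consist of minibatches of $b$ i.i.d. points, and let $D'$ consist of $nb$ further independent points from the same distribution.*

*(a) Take any distribution, any $G$-bounded mean-sampler and any family of schedules with at most $M$ steps in total. With probability at least $1-\delta$, $D'$ forges all their logs with tolerance $C\epsilon^*$.*

*(b) There are a distribution, a $G$-bounded mean-sampler and one schedule of $M$ steps such that, with probability greater than $\delta$, $D'$ does not forge its log with tolerance $c\epsilon^*$.*

*Proof.* (a) At each step, the checkpoint is independent of the current minibatch and $D'$. Condition on the checkpoint, apply Theorem 1 with $\delta/M$, and take a union bound.

(b) Let $\mu$ be the hard law of Theorem 1 for $\delta/M$. A data point is a tuple $x=(x^1,\dots,x^M)$ of independent draws from $\mu$. Fix a unit vector $v$ and start at $w_0=0$. For $t=1,\dots,M$, define
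$$g(w,x)=3Gt\,v+Gx^t\qquad\text{when }\|w-3G(t-1)v\|\le G,$$
and put $g=0$ elsewhere. Step $t$ uses only component $t$ of each point, so the $M$ forging problems are independent. One of them fails with probability at least $1-(1-2\delta/M)^M>\delta$. ∎

In the notation of [1], one may take $M=m\alpha$.

### 5.5 Consequences of Theorem 2 for Unlearning

First, the adversary need not enlarge the training set or control the minibatch size.

**Corollary 1 (Sufficient Resources).** *In the setting of Theorem 2(a), tolerance $\epsilon$ is achieved if either*
$$b\ge\frac{CG}{\epsilon}\Big(\sqrt N+\log\frac M\delta\Big)\qquad\text{or}\qquad n\ge\frac M\delta\max\Big\{8,\frac{48G}{b\epsilon}\Big\}^N.$$

*Proof.* Use (1) for the first condition, and Lemma 1 with a union bound for the second. ∎

The result also applies to a fixed dataset trained for any number of epochs.

**Corollary 2 (Arbitrary Datasets).** *Run a $G$-bounded mean-sampler for $M$ steps on any dataset of at least $nb$ points, sampling uniformly with replacement. With probability at least $1-\delta$, an independent uniformly random subset of $nb$ points forges the run with tolerance $C\epsilon^*$. Forged minibatches may repeat points, as honest ones do.*

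*Proof.* Apply Theorem 2(a) to the uniform distribution on the dataset. Complete the set of points drawn for $D'$, uniformly at random, to a set of size $nb$. By symmetry this set is uniform. ∎

In particular, an owner who retains only $2b$ random points can claim to have unlearned all the others. A Lipschitz condition gives a forging map on all logs at once.

**Corollary 3 (All Logs).** *In the setting of Theorem 2(a), let $D$ have $k$ minibatches. Suppose each $g(\cdot,x)$ is $K$-Lipschitz and all checkpoints lie in a fixed ball of radius $r$. With probability at least $1-\delta$, $D'$ forges every log of $D$, of any length and with any repetitions, with tolerance*
$$\frac{CG}b\Big(1+\frac{N\log(2+rbK/G)+\log(k/\delta)}{\log n}\Big).$$

*Proof.* Take a net of the ball with mesh $G/(bK)$ and size at most $(1+2rbK/G)^N$. Apply Theorem 1 and a union bound to all pairs of a net point and a minibatch, using $R(b,n,N,\delta)\lesssim1+(N+\Lambda)/L$. Moving a checkpoint to the net changes the error by at most $2G/b$. ∎

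## 6 An Efficient Instantiation of the Attack

### 6.1 Threat Model

The adversary now has only two fresh minibatches. Their single-example updates $W_t,W_t'$ and the true updates $X_t$ are i.i.d., with finite variance. For each $t\le b$, the adversary selects one of $W_t$ and $W_t'$.

### 6.2 Attack Description

The attack has a scale parameter $G$, which we normalize to one. Put
$$d_t=\frac{W_t-W_t'}2,\qquad y_t=X_t-\frac{W_t+W_t'}2.$$
A selection corresponds to signs $z_t$, and its error in the sum is $\sum_t(y_t-z_td_t)$.

1. If the triple $\{X_t,W_t,W_t'\}$ has diameter greater than two, select $W_t$ and set the triple aside. The sums below run over the remaining triples.
2. For a large absolute constant $\kappa$, compute the minimizer $u$ of
$$F(u)=\frac\kappa2\|u\|^2+\sum_t\big[\log\cosh\langle u,d_t\rangle-\langle u,y_t\rangle\big].$$
Put $s_t=\tanh\langle u,d_t\rangle$, so that $\sum_t(y_t-s_td_t)=\kappa u$.
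3. Round $s$ to signs using Lemma 7.

The cost is $3b$ single-example updates, one smooth strongly convex minimization and at most $b$ rounds of linear algebra.

### 6.3 Results

Let $\Gamma=\sum_td_td_t^\top$ and $T=\sum_i\min\{1,\lambda_i(\Gamma)\}$.

**Lemma 7 (Rounding).** *One can find signs $z_t$ with $\|\sum_t(z_t-s_t)d_t\|^2\le4T$.*

*Proof.* We may assume $T>0$. Let $P$ project onto the $k$ eigenvectors of $\Gamma$ with eigenvalue greater than one, and write $P^\perp=I-P$. Put $c_t=\|P^\perp d_t\|^2+T/b$, so that $\sum_tc_t\le2T-k$. On the cube $|z_t|\le1$, define
$$\Psi(z)=\Big\|\sum_t(z_t-s_t)d_t\Big\|^2+2\sum_tc_t(1-z_t^2).$$
Start at $z=s$, where $\Psi\le4T-2k$.

Suppose $f>2k$ coordinates are fractional. On these coordinates, the form $\|\sum_tv_tP^\perp d_t\|^2$ has trace at most $f$ relative to $\sum_tc_tv_t^2$. The subspace $\sum_tv_tPd_t=0$ has dimension greater than $f/2$. It therefore contains $v\ne0$ with $\|\sum_tv_td_t\|^2\le2\sum_tc_tv_t^2$.

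The function $\Psi$ is concave along $v$. Moving to the better endpoint within the cube fixes another coordinate without increasing $\Psi$.

When at most $2k$ fractional coordinates remain, round each in turn to its better sign. Unbiased rounding would add at most one to the expected squared error, so the better sign adds at most one. ∎

Now condition on the unordered triples. Their orderings are independent and uniform. Let $T_*$ be an upper bound on $T$ that holds for all orderings.

**Lemma 8 (Fractional Error).** *Under this conditioning, $\mathbb E\|u\|^2\le T_*$ and $\mathbb P(\|u\|>\sqrt{T_*}+C\Lambda)\le\delta$.*

*Proof.* Put $\psi(x)=x\tanh x$, which is comparable to $\min\{x^2,|x|\}$. Stationarity gives
$$\kappa\|u\|^2+\sum_t\psi(\langle u,d_t\rangle)=\sum_t\langle u,y_t\rangle.\tag{9}$$
The implied constants below do not depend on $\kappa\ge3$.

Remove term $t$ from $F$. Let $u_t$ be the new minimizer, $H_t\succeq\kappa I$ the new Hessian at $u_t$, and $\ell_t(d)=d^\top H_t^{-1}d$. These are independent of the ordering of triple $t$. Write $y_t=d_t'+d_t''$, where $d_t'=(X_t-W_t)/2$ and $d_t''=(X_t-W_t')/2$. The vectors $d_t,d_t',d_t''$ have the same symmetric law.

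For $e_t=u-u_t$, strong convexity gives $\|e_t\|\le3/\kappa\le1$. The function $\log\operatorname{sech}^2$ is 2-Lipschitz, so the Hessians of the reduced objective between $u_t$ and $u$ are within a constant factor of $H_t$. Thus $e_t^\top H_te_t\lesssim\langle e_t,y_t-s_td_t\rangle$, and Cauchy–Schwarz gives
$$\|e_t\|^2+|\langle e_t,y_t\rangle|\lesssim\ell_t(d_t)+\ell_t(d_t')+\ell_t(d_t'').\tag{10}$$

For $0\le\theta\le1$, put $\zeta=\exp(\theta\|u\|)$ and $\zeta_t=\exp(\theta\|u_t\|)$. These are comparable, and $|\zeta-\zeta_t|\lesssim\theta\|e_t\|\zeta_t$. Since $\mathbb E[\zeta_t\langle u_t,y_t\rangle]=0$,
$$\mathbb E[\zeta\langle u,y_t\rangle]=\mathbb E[\zeta\langle e_t,y_t\rangle]+\mathbb E[(\zeta-\zeta_t)\langle u_t,y_t\rangle].$$
For $0\le h\le1$ we have $|x|h\lesssim\psi(x)+h^2$. Together with (10) and the equality of laws, this bounds the right side by
$$C\,\mathbb E\big[\zeta_t\big(\ell_t(d_t)+\theta\psi(\langle u_t,d_t\rangle)\big)\big].$$
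Using $\psi(x)\lesssim\psi(x+h)+h^2$, and then (10) and the equality of laws once more, we get
$$\mathbb E[\zeta\langle u,y_t\rangle]\lesssim\mathbb E\big[\zeta\big(\ell_t(d_t)+\theta\psi(\langle u,d_t\rangle)\big)\big].\tag{11}$$

Split $\ell_t(d_t)$ using $1=s_t^2+(1-s_t^2)$. As $\tanh^2x\le\psi(x)$, the first part is at most $\psi(\langle u,d_t\rangle)/\kappa$. For the second part, the full Hessian at $u$ is $H=\kappa I+\Gamma'$, where $\Gamma'=\sum_t(1-s_t^2)d_td_t^\top\preceq\Gamma$. Since $H\preceq CH_t$,
$$\sum_t(1-s_t^2)\ell_t(d_t)\lesssim\operatorname{tr}(\Gamma'H^{-1})\le T_*.$$

Sum (11) over $t$ and insert it into (9). For a large absolute $\kappa$ and a small absolute $\theta_0>0$, the $\psi$ terms are absorbed by the left side. We obtain
$$\mathbb E[\zeta\|u\|^2]\le T_*\,\mathbb E\zeta\qquad(0\le\theta\le\theta_0).$$
The case $\theta=0$ is the first claim. By Cauchy–Schwarz, $\frac{d}{d\theta}\log\mathbb E\zeta\le\sqrt{T_*}$. Integrating up to $\theta_0$ and applying Markov's inequality gives the second. ∎

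**Theorem 3 (Two Minibatches Suffice).** *Let $\lambda_i$ be the covariance eigenvalues of a single-example update $X$. Let $\mathcal E$ be the norm of the attack's error in the sum, so that its verification error is $\mathcal E/b$.*

*(a) If $X$ lies in a ball of radius $G$ and $\delta\le1/2$, then with probability at least $1-\delta$,*
$$\mathcal E\lesssim\Big(\sum_i\min\{b\lambda_i,G^2\}\Big)^{1/2}+G\Lambda\ \le\ G\big(\sqrt{\min\{b,N\}}+\Lambda\big).$$

*(b) Under finite variance alone, for every $G>0$,*
$$\mathbb E\mathcal E^2\lesssim\sum_i\min\{b\lambda_i,G^2\}+b\,\mathbb E\big[\|X-\mathbb EX\|^2\,\mathbf 1\{\|X-\mathbb EX\|>G\}\big].$$

*Proof.* Normalize $G=1$. Let $P$ project onto the covariance eigenvectors with $b\lambda_i>1$. By the variational formula for eigenvalue sums, we may take
$$T_*=\operatorname{rank}P+\sum_t\max_{\text{orderings}}\|P^\perp d_t\|^2.$$
Counting discarded triples as zero, the summands are i.i.d. in $[0,1]$. Bounding each maximum by the sum over the three pairs gives $\mathbb ET_*\le\frac32\sum_i\min\{b\lambda_i,1\}$. By Chernoff's bound, $T_*\le2\mathbb ET_*+\log(2/\delta)$ with probability at least $1-\delta/2$.

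By Lemma 7, the retained triples contribute an error of at most $\kappa\|u\|+2\sqrt{T_*}$. In (a) no triple is discarded, so Lemma 8 with $\delta/2$ finishes the proof.

For (b), Lemma 8 bounds the second moment of that contribution by $C\,\mathbb ET_*$. The contributions $(X_t-W_t)\mathbf 1\{t\text{ discarded}\}$ are independent and centered. A discarded triple has a point at distance greater than one from $\mathbb EX$. Each of these contributions therefore has second moment at most $12\,\mathbb E[\|X-\mathbb EX\|^2\mathbf 1\{\|X-\mathbb EX\|>1\}]$. ∎

**Unbounded updates: the bound still improves.** By (b) and Markov's inequality, a step fails to be forgeable with tolerance $\epsilon$ with probability at most $C\tilde\sigma^2/(b\epsilon^2)$, where
$$\tilde\sigma^2=\inf_{G>0}\Big\{\sum_i\min\{\lambda_i,G^2/b\}+\mathbb E\big[\|X-\mathbb EX\|^2\mathbf 1\{\|X-\mathbb EX\|>G\}\big]\Big\}.$$
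The corresponding bound in [1] has $\sigma^2=\sum_i\lambda_i$ in this place. Letting $G\to0$ shows that $\tilde\sigma^2\le\sigma^2$. Taking $G=b^{1/4}$ shows that $\tilde\sigma^2\to0$ as $b\to\infty$, for every fixed law of finite variance.

## 7 Discussion

### 7.1 Relation to Verification Thresholds

A verifier who only replays steps, with tolerance above $C\epsilon^*$, cannot certify that any training point was left out. Below $c\epsilon^*$, some training problems resist forging from independent data.

The lower bound is a worst case, and particular distributions may be much easier to forge. When $N\ge b\log n$, the worst-case error is still at least of order $G/\sqrt b$. Theorem 3 does better in that regime if the covariance spectrum decays.

Our results are consistent with the volume bounds of [6, 7]. Those concern a randomly drawn replacement, whereas our adversary chooses among $\binom{nb}{b}$ minibatches.

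### 7.2 Extending the Analysis

We have not optimized constants or evaluated the attack experimentally. The efficient attack is optimal for bounded $n$, but the further gain for growing $n$ is proved only as an existence statement. We also make no claim about audits that test how the reported minibatches were sampled.

## 8 Conclusions

How precisely can independent data imitate a training run? For bounded mean-samplers, formula (1) gives the answer up to absolute constants. The error decays as $1/b$, two fresh minibatches suffice for that rate, and rare points show that it cannot be improved in general. An audit with a looser tolerance must constrain how minibatches are chosen if it is to certify unlearning.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $b$, $N$, $M$ | minibatch size, model dimension, number of forged steps |
| $n$ | size of the forging dataset, in minibatches |
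| $G$ | radius of a ball containing the single-example updates |
| $\epsilon$, $\delta$ | verification tolerance, failure probability |
| $L$, $\Lambda$ | $\log n$, $\log(1/\delta)$ |
| $\mu$ | law of a normalized single-example update |
| $\Delta$, $R$ | forging distance, and its optimal rate (1) |
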